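# Necessary and Sufficient Sampling Conditions for Restricted Noisy Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we determine exactly which sampling restrictions allow consistent estimation of the column space of a noisy low-rank matrix. Our condition depends only on which pairs of rows may be observed together, and it can be tested by linear algebra. It is strictly weaker than the condition of Pimentel-Alarcón and Nowak, and it extends to several unknown noise levels. When it holds, two entries per column give the optimal rate in the number of columns, whatever the rank. When it fails, no adaptive strategy is consistent.**

## I. Introduction

In many applications of low-rank matrix completion (LRMC), only certain sets of rows can be measured in the same column. A respondent may answer only a short questionnaire, or an instrument may record only a few channels at once. The noise level is rarely known, and it may differ between types of measurements.

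Pimentel-Alarcón and Nowak [1] gave an adaptive algorithm for this setting, with a single noise level. It estimates the column space of a rank-$r$ matrix consistently, provided that the allowed sets include a suitable family of sets of $r+1$ rows. Such a family is necessary to determine a subspace from its coordinate projections [2].

However, randomly sampled columns reveal more than projections, because they also reveal second moments. This is well understood when all pairs of rows may be sampled [4–7]. Under restrictions, some moments are never seen, and the diagonal ones are shifted by the unknown noise variances. We characterize the restrictions under which the column space can still be estimated.

### Organization of the paper

Section II contains the model, the algorithm and the main results. Section III compares them with earlier work. Section IV gives the proofs, and Section V evaluates the new condition on three families of restrictions.

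## II. Model, algorithm and main results

Let $X$ be a fixed $d\times N$ matrix of rank $r$ with column space $S$, and put $\Sigma=XX^T/N$. We sample entries of
$$Y=X+Z,$$
where $Z$ has independent zero-mean entries with finite fourth moments. The rows are partitioned into known groups $R_1,\dots,R_k$, and the noise in $R_l$ has unknown variance $s_l\ge0$. We assume that each group has at least two rows and that $d\ge r+2k$. The model of [1] has $k=1$, and its one remaining case, $d=r+1$, is settled in Remark 1.

The allowed sets of rows form a family $\Upsilon$ that contains the singletons and is closed under subsets. A *strategy* reveals entries one at a time, adaptively and possibly at random. The set of all rows that it reveals in any one column must belong to $\Upsilon$. The main theorem of [1] gives $\hat S\to S$ for $k=1$ under the following assumption.

**A1** $\Upsilon$ contains $d-r$ sets of $r+1$ rows, any $n\geq1$ of which cover at least $n+r$ rows.

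To state our condition, let $G$ be the graph on the rows whose edges are the pairs in $\Upsilon$. For a symmetric matrix $M$, let $\pi(M)$ keep the diagonal and the entries on edges of $G$, and set the others to zero. A *stress* of $U\in\mathbb R^{d\times r}$ is a symmetric matrix $\Psi$ with
$$\pi(\Psi)=\Psi,\qquad \Psi U=0.$$
For $J\subset\{1,\dots,k\}$, let $R_J=\bigcup_{l\in J}R_l$, and let $\mathcal D_J$ be the linear space of diagonals of stresses, restricted to $R_J$. A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every (a.e.) point is generic.

**C** For generic $U$,

(i) some stress has rank $d-r$, and

(ii) $\dim\mathcal D_J\ge|J|+1$ for every nonempty $J$.

Stresses solve a linear system over the field $\mathbb Q(U)$, so **C** does not depend on which generic $U$ is used. It can be tested with polynomially many exact arithmetic operations, correctly with probability 1. Draw $U$ at random, and for (i) compute the rank of a random stress. For (ii), draw one random linear functional of the diagonal on each group. By Rado's theorem [19], (ii) holds if and only if, for each $l$, these functionals and one more on $R_l$ are independent on the stresses.

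Let $E_l$ be the diagonal indicator matrix of $R_l$, and define
$$F(U,s)=\pi(UU^T)+\sum_l s_lE_l .$$
Our algorithm estimates the visible second moments and fits $F$ to them. We write $y_j$ for column $j$ of $Y$ and $P_S$ for the orthogonal projector onto $S$. A subscript $\omega$ restricts to the rows in $\omega$.

> **Algorithm 1**
>
> - Find $G$ by testing the $\binom d2$ pairs. These tests are not counted among the $N$ columns.
> - Choose a distribution on $\Upsilon$ such that $p_{ab}:=\mathbb P(a,b\in\omega)\ge p>0$ whenever $a=b$ or $ab$ is an edge. A uniformly random edge will do.
> - Draw $\omega_1,\dots,\omega_N$ independently from it, and observe $y_j$ on $\omega_j$.
> - On the diagonal and the edges, set $\hat C_{ab}=\frac1{Np_{ab}}\sum_{j:\,a,b\in\omega_j}Y_{aj}Y_{bj}$. Set the other entries to zero.
> - Find $(\hat V,\hat s)\in\mathbb R^{d\times r}\times[0,\infty)^k$ minimizing $\|F(\hat V,\hat s)-\hat C\|_F$.
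> - Output an $r$-dimensional subspace $\hat S$ containing the columns of $\hat V$.
> - Output $\hat X$ with columns $\hat x_j=((P_{\hat S})_{\omega_j})^{+}(y_j)_{\omega_j}$, where $+$ denotes the pseudoinverse.

Our first result is a finite-sample bound. Put $\kappa=\frac1N\sum_j\mathbb E\|y_j\|^4$.

**Theorem 1.** *Let **C** hold. There is a polynomial $f$ with $f(UU^T)\not\equiv0$, and a function $L$ that is locally bounded on the rank-$r$ positive semidefinite matrices with $f\ne0$, such that*
$$\mathbb E\|P_{\hat S}-P_S\|^2\le\frac{4L(\Sigma)^2\kappa}{pN}$$
*whenever $f(\Sigma)\neq0$, and hence for a.e. $X$. Both $f$ and $L$ depend only on $G$, $r$ and the groups.*

For the next result, let $N$ grow by appending columns. We say that the data *have limit* $(U,s)$ if $S=\operatorname{span}U$, $\Sigma\to UU^T$, the noise variances are $s$, and $\kappa$ stays bounded. A strategy is *consistent* if, for a.e. $(U,s)\in\mathbb R^{d\times r}\times(0,\infty)^k$, its estimate tends to $S$ in probability on all data with that limit.

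**Theorem 2.** *A consistent strategy exists if and only if **C** holds, in which case Algorithm 1, with any fixed sampling distribution as above, is consistent. Necessity holds even if $\Upsilon$ is known and the noise is Gaussian.*

The rate $N^{-1/2}$ cannot be improved. If **A1** fails, this remains true even without noise.

**Theorem 3.** *Let $U$ be generic and the noise Gaussian. Suppose that all $s_l>0$, or that $s=0$ and **A1** fails. There are $c>0$ and $U_N\to U$ with the following property. For all large $N$ and every strategy, there is $V\in\{U,U_N\}$ such that, if the columns of $X$ are i.i.d. $\mathcal N(0,VV^T)$, then*
$$\mathbb P\big(\|P_{\hat S}-P_S\|\ge c/\sqrt N\big)\ge1/4.$$

Finally, let $X^\star$ be the completion given by the last step of Algorithm 1 with $S$ in place of $\hat S$. Its columns are the best fits in $S$ to the observed entries, with minimum norm in case of ties. On columns with $r$ observed entries, this is the benchmark of [1, Theorem 2].

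**Corollary 1.** *Let **C** hold and $pN\to\infty$. For a.e. $U$, on all data with limit $(U,s)$,*
$$\|\hat X-X^\star\|_F/\sqrt N=O_{\mathbb P}\big((pN)^{-1/2}\big).$$

## III. What we gain by using second moments

For $k=1$, **A1** implies **C**. Indeed, each of the $d-r$ sets supports a vector $a_i$ with $a_i^TU=0$, and these vectors are independent [1, Lemma 1]. Each $a_ia_i^T$ is a stress. Their sum has rank $d-r$, and their diagonals have different supports.

The converse is far from true. Condition **C** can hold when no three rows may be sampled together. For random restrictions it needs a fraction of about $(\log d)/d$ of the pairs, while **A1** needs at least order $d^{-2/(r+1)}$ (Section V).

It is stated in [1] that recovery is impossible without **A1**. Theorem 1 shows that this does not extend to consistent estimation. What is lost without **A1** is exact recovery in the noiseless case, as Theorem 3 makes precise.

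The later perturbation bound of [3] still assumes **A1**. Linked factor analysis [8] allows a separate variance in every row, but it requires the observed sets to be chained by overlaps of at least $r$ rows. The idea of estimating second moments from very few measurements per column comes from [4–7]. Those works obtain explicit dependence on $d$ and $r$, but they sample without restrictions.

The link between matrix completion and rigidity is due to Singer and Cucuringu [9]; see also [10, 13]. Part (i) of **C** is the global rigidity criterion of Connelly [11] and Gortler, Healy and Thurston [12], which decides uniqueness when the variances are known. Unknown offsets on classes of edge lengths are studied for local rigidity in [14]. Our main contribution is part (ii): it is exactly what unknown variances cost, for global uniqueness over the reals and with positive variances.

The proofs borrow several ideas. Lemma 2 combines the tangent space argument of [11] with the one behind Segre's theorem on non-birational projections [15]. Lemma 6 adapts the construction of Lovász, Saks and Schrijver [16] to indefinite forms, and its positive semidefinite case is due to [17]. The independence claim in Lemma 7 is an instance of Lovász's geometric Dilworth truncation [18] combined with Rado's theorem. We prove all three lemmas in full.

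Our results have two limitations. The constant $L$ is not explicit. Also, the fit in Algorithm 1 is nonconvex. Its size does not depend on $N$, but we do not claim a running time polynomial in $d$.

## IV. Proofs

For $V\in\mathbb C^{d\times r}$, let
$$T(V)=\{\pi(VW^T+WV^T):W\in\mathbb C^{d\times r}\}.$$
This is the image of the differential of $V\mapsto\pi(VV^T)$, so a generic $U$ maximizes its dimension. If $\Psi=\pi(\Psi)$ is symmetric, its trace pairing with the displayed matrix is $2\operatorname{tr}(W^T\Psi V)$. Hence the annihilator of $T(V)$ is the space of complex stresses of $V$.

Let $\Delta_J$ be the space of diagonal matrices supported on $R_J$, identified with vectors. It follows that, over $\mathbb C$ and likewise over $\mathbb R$,
$$T(U)\cap\Delta_J=\mathcal D_J^\perp,\qquad \dim(T(U)+\Delta_J)=\dim T(U)+\dim\mathcal D_J. \tag{1}$$
We write $u_i^T$ for row $i$ of $U$.

**Lemma 1.** *Let $U$ be generic.*

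(a) *If **C**(i) holds, then $G$ has minimum degree at least $r$.*

(b) *Let $G$ have minimum degree at least $r$. If $Q$ is complex symmetric and $\pi(UQU^T)$ is diagonal, then $Q=0$. In particular, if $V=UA$ and $\pi(VV^T-UU^T)$ is diagonal, then $VV^T=UU^T$.*

*Proof.* Any $r$ rows of $U$ are independent. For (a), a stress of rank $d-r$ has kernel $\operatorname{span}U$, which contains no coordinate vector. Each of its rows is therefore a nonzero relation among the $u_i$, and has at least $r+1$ nonzero entries. For (b), $u_j^TQu_i=0$ for at least $r$ neighbors $j$ of each $i$. Thus $Qu_i=0$ for all $i$. The last assertion is the case $Q=AA^T-I$. ∎

### Sufficiency

**Lemma 2.** *Let **C** hold and $U$ be generic. If $V\in\mathbb C^{d\times r}$ and $t\in\mathbb C^k$ satisfy*
$$\pi(VV^T)=\pi(UU^T)+\sum_l t_lE_l, \tag{2}$$
*then $t=0$ and $VV^T=UU^T$.*

*Proof.* Let $J=\{l:t_l\ne0\}$ and $\mathcal E=\operatorname{span}\{E_l:l\in J\}$. The entries of $U$ extend to a transcendence basis of $\mathbb C$ over $\mathbb Q$. So for every $W$ there is a derivation $\partial$ of $\mathbb C$ with $\partial U=W$ entrywise. Applying these derivations to (2) gives
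$$T(U)\subset T(V)+\mathcal E. \tag{3}$$

For a diagonal matrix $D$, the choice $W=DV$ shows that $D\pi(VV^T)+\pi(VV^T)D\in T(V)$. The same holds for $U$. Subtracting, $2D\sum_lt_lE_l\in T(U)+T(V)$, and these matrices fill $\Delta_J$ as $D$ varies. Together with (3), this gives
$$T(U)+\Delta_J\subset T(V)+\mathcal E.$$
Since $\dim T(V)\le\dim T(U)$, (1) yields $\dim\mathcal D_J\le|J|$. By **C**(ii), $J$ is empty.

Now (3) forces $T(U)=T(V)$, so $U$ and $V$ have the same stresses. By **C**(i), $V=UA$ for some $A$, and Lemma 1 finishes the proof. ∎

Let $\bar\pi$ be $\pi$ followed by subtraction of the mean of the diagonal within each group. This is an orthogonal projection with rational coefficients, and it annihilates every $E_l$.

**Lemma 3.** *Under **C**, there are $f$ and $L$ as in Theorem 1 with the following property. If $f(\Sigma)\ne0$, $V\in\mathbb R^{d\times r}$, and $S'\supset\operatorname{span}V$ has dimension $r$, then*
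$$\|P_{S'}-P_S\|\le L(\Sigma)\,\|\bar\pi(VV^T-\Sigma)\|_F. \tag{4}$$

*Proof.* Take $U$ generic, and let $K$ be the field generated by the entries of $\bar\pi(UU^T)$. An automorphism of $\mathbb C$ that fixes $K$ sends $U$ to a solution $V$ of (2). By Lemma 2 it fixes $UU^T$. The common fixed field of these automorphisms is $K$, so $UU^T$ has entries in $K$.

Hence there are polynomials $g$ (scalar) and $H$ (matrix-valued) over $\mathbb Q$ such that $g(\bar\pi(UU^T))\ne0$ and
$$g(\bar\pi(VV^T))\,VV^T=H(\bar\pi(VV^T))$$
at $V=U$. Since $U$ is generic, this identity holds for all $V$. Put $f=g\circ\bar\pi$.

Fix $\Sigma_0$ of rank $r$ with $f(\Sigma_0)\neq0$, and write $\varepsilon=\|\bar\pi(VV^T-\Sigma)\|_F$. The map $H/g$ is Lipschitz near $\bar\pi(\Sigma_0)$. So there are $\varepsilon_0,L_0>0$ such that $\|VV^T-\Sigma\|\le L_0\varepsilon$ whenever $\Sigma$ is near $\Sigma_0$ and $\varepsilon\le\varepsilon_0$. In that case
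$$\|P_{S'}-P_S\|=\|(I-P_{S'})(\Sigma-VV^T)\Sigma^+\|\le L_0\|\Sigma^+\|\varepsilon .$$
If $\varepsilon>\varepsilon_0$, use $\|P_{S'}-P_S\|\le1\le\varepsilon/\varepsilon_0$. Thus the best constant in (4) is bounded near $\Sigma_0$. ∎

*Proof of Theorem 1.* The matrix $\hat C$ is unbiased for $C=\pi(\Sigma)+\sum_ls_lE_l$. By independence across columns,
$$\mathbb E\|\hat C-C\|_F^2\le\frac1{pN^2}\sum_j\sum_{a,b}\mathbb E\,Y_{aj}^2Y_{bj}^2=\frac{\kappa}{pN}.$$
The diagonal terms make the objective in Algorithm 1 coercive, so a minimizer exists. Since $C$ is a value of $F$,
$$\|\bar\pi(\hat V\hat V^T-\Sigma)\|_F\le\|F(\hat V,\hat s)-C\|_F\le2\|\hat C-C\|_F.$$
Now apply (4). ∎

This also proves sufficiency in Theorem 2, because $L(\Sigma)$ stays bounded when $\Sigma\to UU^T$ and $f(UU^T)\ne0$.

*Proof of Corollary 1.* For generic $U$, each $(P_{S'})_\omega$ has constant rank $\min\{r,|\omega|\}$ for $S'$ near $S$. Its pseudoinverse is therefore Lipschitz in $P_{S'}$ there. With probability tending to one, $\|\hat X-X^\star\|_F$ is thus at most a constant times $\|P_{\hat S}-P_S\|\,\|Y\|_F$. Apply Theorem 1 and $\mathbb E\|Y\|_F^2\le N\sqrt\kappa$. ∎

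### Necessity

Call $(U,s)$ and $(V,s')$ in $\mathbb R^{d\times r}\times(0,\infty)^k$ *twins* if $F(U,s)=F(V,s')$ and $\operatorname{rank}[U\ V]>r$.

**Lemma 4.** *If some generic $(U,s)$ has a twin, then no strategy is consistent.*

*Proof.* We first find twins outside any given null set, which we enlarge to contain the rank-deficient matrices. Let $\mathcal V$ be the complex Zariski closure of the image of $F$, and let $n=\dim\mathcal V$. By the algebraic Sard theorem, the singular points of $\mathcal V$ and the images of points where $\operatorname{rank}dF<n$ lie in a proper subvariety defined over $\mathbb Q$. The value $F(U,s)$ avoids this subvariety.

Near this value, the real points of $\mathcal V$ therefore form an $n$-manifold, and $F$ is a submersion into it at both twins. Take small neighborhoods of the twins and delete the null set from them. By Fubini's theorem, both images still contain almost every nearby point of the manifold. A common point gives the required twins, because the rank inequality is an open condition.

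Now suppose that a strategy is consistent, and take twins $(U,s)$ and $(V,s')$ outside its exceptional set. Draw the columns of $X$ i.i.d. from $\mathcal N(0,UU^T)$, and add Gaussian noise with variances $s$. Almost every draw of $X$ has limit $(U,s)$. By dominated convergence, $\hat S\to\operatorname{span}U$ in probability. The same construction for $(V,s')$ gives $\hat S\to\operatorname{span}V$.

Every $\omega\in\Upsilon$ is a clique of $G$, so $(y_j)_\omega$ has the same Gaussian law in both models. Given the internal randomness of the strategy, the density of a complete record of observations is the product over columns of the marginal densities on the revealed sets. So $\hat S$ has the same law in both models, a contradiction. ∎

We use the following published theorem.

**Rigidity criterion** [11, 12]. *Let $P\in\mathbb R^{n\times t}$ be a generic placement of a graph on $n\ge t+2$ vertices. Every placement in $\mathbb R^t$ with the same edge lengths is congruent to $P$ if and only if some symmetric matrix of rank $n-t-1$, zero on distinct nonadjacent pairs, annihilates $[\mathbf 1\ P]$.*

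Such a graph is called *globally rigid* in $\mathbb R^t$.

**Lemma 5.** *If **C**(i) fails, then every generic $(U,s)$ has a twin.*

*Proof.* Suppose that some vertex $i$ has degree less than $r$. Reflect $u_i$ in a linear hyperplane that contains the vectors of its neighbors but not $u_i$. The resulting $V$ has $F(V,s)=F(U,s)$. If $V=UA$, the unchanged rows would force $A=I$, which is false. So $(V,s)$ is a twin.

Otherwise, add to $G$ a vertex $0$ adjacent to all others. Place it at a point $z$ that is generic over $\mathbb Q(U)$, and place vertex $i$ at $z+u_i$. This is a generic placement in $\mathbb R^r$. Deleting row and column $0$ from a matrix as in the criterion would give a stress of $U$ of rank $d-r$. So no such matrix exists, and there is a noncongruent placement with the same edge lengths.

Translate that placement so that vertex $0$ is at the origin. This gives $V$ with $\pi(VV^T)=\pi(UU^T)$ and $VV^T\ne UU^T$. By Lemma 1(b), $(V,s)$ is a twin. ∎

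It remains to treat the failure of (ii). A dimension count is not enough here, since there may be only finitely many solutions, and we need a second one that is real. We will construct it from stresses with prescribed signs. Put $q=d-r$.

**Lemma 6.** *Let **C**(i) hold, and prescribe signs for any $q$ rows. Then some generic $U$ has a stress of rank $q$ whose diagonal has these signs on these rows. If all signs are positive, the stress can be taken positive semidefinite.*

*Proof.* Number the chosen rows first, and let $\Xi$ be the $q\times q$ diagonal matrix of the signs. By Lemma 1(a), each vertex has at most $q-1$ non-neighbors.

We define $b_1,\dots,b_d$ in order. List the $b_j$ for the earlier non-neighbors $j$ of $i$, and add free vectors to obtain $q-1$ vectors of length $q$. Let $\Xi b_i$ be a free scalar times their generalized cross product, which is $1$ if $q=1$. The matrix $B(z)$ with rows $b_i^T$ is polynomial over $\mathbb Q$ in the free parameters $z$, and $B(z)\Xi B(z)^T$ vanishes on distinct nonadjacent pairs.

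If the listed $b_j$ are independent, then every nonzero $b$ with $b_j^T\Xi b=0$ for these $j$ is a possible value of $b_i$. To see this, complete the list to a basis of the hyperplane $\{x:x^T\Xi b=0\}$. This works over $\mathbb R$ and over $\mathbb C$, and we use it twice.

First, we can obtain $b_i=e_i$ for $i\le q$. So the prescribed signs occur on a nonempty open set of real $z$.

Second, take a generic $U^*$ with a stress of rank $q$, and factor that stress over $\mathbb C$ as $B^*\Xi B^{*T}$, with $\ker B^{*T}=\operatorname{span}U^*$. Any $q$ rows of $B^*$ are independent, because no nonzero vector of $\operatorname{span}U^*$ vanishes on $r$ rows. Hence $B^*=B(z^*)$ for some complex $z^*$.

We can therefore write $\ker B(z)^T=\operatorname{span}\begin{bmatrix}I\\M(z)\end{bmatrix}$, where $M$ is rational over $\mathbb Q$ and defined at $z^*$. The entries of $M(z^*)$ are algebraically independent, so the entries of $M$ are algebraically independent functions.

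Choose a generic real $z$ in the open set above, and an $r\times r$ real matrix $A$ that is generic over $\mathbb Q(z)$. Then $U=\begin{bmatrix}I\\M(z)\end{bmatrix}A$ is generic, and $B(z)\Xi B(z)^T$ is the required stress. ∎

From now until the end of Lemma 8, assume that (i) holds and (ii) fails. After renumbering, let $J=\{1,\dots,m\}$ be a minimal violating set, and put $\mathcal D=\mathcal D_J$. Then $\dim\mathcal D=m$. Indeed, the lower bound follows from Lemma 6 if $m=1$, and from $\dim\mathcal D_{J\setminus\{m\}}\ge m$ otherwise.

For $h\in\mathbb R^{R_J}$, let $h^l$ be $h$ with its entries outside $R_l$ set to zero. Let $w_l(h)$ be the functional $\delta\mapsto\langle\delta,h^l\rangle$ on $\mathcal D$, and let
$$\mathcal H_\delta=\{h:\langle\delta,h^l\rangle=0\text{ for all }l\in J\}.$$

**Lemma 7.** *For a.e. $\delta\in\mathcal D$ and a.e. $h\in\mathcal H_\delta$, there are nonzero numbers $c_1,\dots,c_m$ such that $v=\sum_lc_lh^l$ is a nonzero vector of $\mathcal D^\perp$, and $w_2(v),\dots,w_m(v)$ form a basis of the functionals that vanish at $\delta$.*

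*Proof.* We claim that any $m-1$ of the $w_l(h)$ are independent. This suffices. All $m$ of them vanish at $\delta$, so they then satisfy a relation $\sum_lc_lw_l(h)=0$ with every $c_l\neq0$, which says that $v\in\mathcal D^\perp$. Also $v\neq0$ for a.e. $h$, because $\mathcal H_\delta\ne\{0\}$ when groups have at least two rows.

Suppose that the claim fails. Take a minimal $K\subsetneq J$ for which it is false that the $w_l(h)$, $l\in K$, are independent for a.e. $\delta$ and a.e. $h\in\mathcal H_\delta$. Let $\mathcal W_l$ be the space of all functionals $w_l(h)$, $h\in\mathbb R^{R_J}$. By minimality of $J$, each $\mathcal W_l$ with $l\in K$ is nonzero, and
$$\dim\sum_{l\in K}\mathcal W_l=\dim\mathcal D_K\ge|K|+1. \tag{5}$$
By minimality of $K$, we can choose $\delta_0$ and $w_l,a_l\in\mathcal W_l$ for $l\in K$, such that $w_l(\delta_0)=0$, $a_l(\delta_0)=1$, and any $|K|-1$ of the $w_l$ are independent.

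For $\delta$ near $\delta_0$, the map
$$w\mapsto w-\frac{w(\delta)}{a_l(\delta)}a_l \tag{6}$$
projects $\mathcal W_l$ onto its members that vanish at $\delta$, and it is rational in $\delta$. Suppose that at one such $\delta$ we could choose independent members vanishing at $\delta$, one for each $l\in K$. Then (6) would give such a choice for a.e. $\delta$, and for those $\delta$ almost every $h\in\mathcal H_\delta$ would give one. This contradicts the definition of $K$, so all such choices are dependent.

In particular, we may rescale so that $\sum_{l\in K}w_l=0$. Let $\mathcal Z$ be the span of the $w_l$, of dimension $|K|-1$. Varying one $w_l$ at a time shows that $\mathcal W_l\subset\mathcal Z+\mathbb Ra_l$.

Next apply (6) to the $w_l$ with $\delta=\delta_0+\varepsilon\eta$, where $\eta\in\mathcal D$. The images satisfy a relation whose coefficients, suitably normalized, tend to $(1,\dots,1)$ as $\varepsilon\to0$. Reducing modulo $\mathcal Z$, dividing by $\varepsilon$ and taking the limit gives
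$$\sum_{l\in K}w_l(\eta)\,a_l\in\mathcal Z.$$
As $\eta$ varies, $(w_l(\eta))_{l\in K}$ runs over all vectors with zero sum. So the $a_l$ agree modulo $\mathcal Z$, and $\dim\sum_{l\in K}\mathcal W_l\le|K|$. This contradicts (5). ∎

**Lemma 8.** *If **C**(i) holds and **C**(ii) fails, then some generic point has a twin.*

*Proof.* Let $\psi(U)$ be the diagonal of $UU^T$ on $R_J$, and let $\varphi(U)$ collect all other entries of $\pi(UU^T)$. We will move $U$ with $\varphi$ fixed, and absorb the change in $\psi$ into the variances.

*Step 1: an expansion.* Near a generic $U$, the map $\varphi$ has constant rank, so it is locally a submersion onto a manifold $\mathcal M$. Every $W\in\mathcal K:=\ker d\varphi$ is the velocity at $U$ of a smooth curve $U_\tau$ on which $\varphi$ is constant. By (1), $d\psi(\mathcal K)=\mathcal D^\perp$.

Put $v=d\psi(W)$ and $h_\tau=\psi(U_\tau)-\psi(U)=\tau v+O(\tau^2)$. If a stress $\Psi$ has diagonal $\delta$ on $R_J$, then $\Psi U=0$ gives
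$$\langle\delta,h_\tau\rangle=\operatorname{tr}\big(\Psi(U_\tau U_\tau^T-UU^T)\big)=\tau^2\operatorname{tr}(W^T\Psi W)+O(\tau^3).$$
So $\nu_W(\delta):=\operatorname{tr}(W^T\Psi W)$ is a well-defined functional on $\mathcal D$, and $\sum_lw_l(h_\tau)=\tau^2\nu_W+O(\tau^3)$. Writing functionals as columns in a fixed basis, and adding the other columns to the first, we get
$$\det[w_1(h_\tau),\dots,w_m(h_\tau)]=\tau^{m+1}\Gamma(W)+O(\tau^{m+2}), \tag{7}$$
where $\Gamma(W)=\det[\nu_W,w_2(v),\dots,w_m(v)]$.

*Step 2: the polynomial $\Gamma$ is not identically zero on $\mathcal K$.* In bases defined over $\mathbb Q(U)$, its coefficients lie in $\mathbb Q(U)$. It is therefore enough to check this at one generic $U$. By Lemma 6, choose one that has a positive semidefinite stress of rank $q$.

Such stresses form an open subset of the stresses of $U$. So one of them, $\Psi$, has a diagonal $\delta$ on $R_J$ to which Lemma 7 applies. Take $v$ from that lemma, and $W\in\mathcal K$ with $d\psi(W)=v$.

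If $\nu_W(\delta)=0$, then $\Psi W=0$, so $W=UA$ for some $A$. Since $W\in\mathcal K$, Lemma 1 gives $A+A^T=0$, and hence $v=0$. This is false, so $\nu_W(\delta)\ne0$. As $w_2(v),\dots,w_m(v)$ form a basis of the functionals vanishing at $\delta$, we conclude that $\Gamma(W)\ne0$.

*Step 3: a displacement with one sign in each group.* Since $2m\le q$, Lemma 6 gives a generic $U$ with a stress whose diagonal takes both signs in each of $R_1,\dots,R_m$. We now work at this $U$. Perturb the stress so that Lemma 7 applies to its diagonal $\delta$.

Because of these signs, the positive vectors form a nonempty open subset of $\mathcal H_\delta$. Lemma 7 then gives $v\in\mathcal D^\perp$ with a constant nonzero sign on each group. So $d\psi(W)$ has this property on a nonempty open subset of $\mathcal K$, and by Step 2 we can choose $W$ there with $\Gamma(W)\ne0$.

Fix a small $\tau>0$ and put $h=h_\tau$. Then $h$ has a constant sign $\epsilon_l\in\{\pm1\}$ on each $R_l$. By (7), the vectors $h^1,\dots,h^m$ span a complement of $\mathcal D^\perp$ in $\mathbb R^{R_J}$.

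*Step 4: twins.* For $V$ near $U$ and $s\in\mathbb R^m$, define
$$\Phi(V,s)=\Big(\varphi(V),\ \psi(V)+\sum_{l\le m}s_l|h^l|\Big)\in\mathcal M\times\mathbb R^{R_J},$$
with absolute values taken entrywise. Writing $\mathbf 2=(2,\dots,2)$, we have $\Phi(U_\tau,\mathbf 2)=\Phi(U,\mathbf 2+\epsilon)$.

The map $\Phi$ is a submersion at $(U,\mathbf 2+\epsilon)$. Indeed, $d\varphi$ is onto the tangent space of $\mathcal M$, and $d\psi(\mathcal K)=\mathcal D^\perp$ together with the $h^l$ spans $\mathbb R^{R_J}$. So every $(V,s)$ near $(U_\tau,\mathbf 2)$ has the same image as some $(V',s')$ near $(U,\mathbf 2+\epsilon)$. In particular, $s$ and $s'$ are positive and different.

Let $D$ be diagonal, with entries $|h_i|^{-1/2}$ on $R_J$ and $1$ elsewhere. Extend $s$ and $s'$ by the same arbitrary positive values on the remaining groups. Then
$$F(DV,s)=F(DV',s').$$
The points $(DV,s)$ fill an open set, so we can take one that is generic. If the columns of $DV'$ lay in $\operatorname{span}DV$, Lemma 1(b) would force $s=s'$. So the two points are twins. ∎

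Lemmas 4, 5 and 8 prove necessity, which completes the proof of Theorem 2.

### The rate

*Proof of Theorem 3.* Let $U(t)=U+twe_1^T$ with $w\notin\operatorname{span}U$. For small $t$, the projectors onto $\operatorname{span}U(t)$ and $\operatorname{span}U$ are at distance at least $c_0|t|$, for some $c_0>0$.

If $s=0$, we choose $w$ more carefully. Each $\omega\in\Upsilon$ with $r+1$ rows supports a relation $a_\omega$ among the rows of $U$. If $n$ independent relations are supported on $n'$ rows, then $n\le n'-r$. So if the $a_\omega$ spanned $\ker U^T$, a basis among them would give **A1**. Since **A1** fails, we can take $w$ orthogonal to every $a_\omega$.

We compare the models with factors $U$ and $U(t)$ one query at a time. If $s=0$ and $r$ entries of a column are already revealed, the next entry is the same linear function of them in both models.

In all other cases, the next entry of column $j$ is conditionally a nondegenerate Gaussian. Its variance and regression coefficients are smooth in $t$, so the conditional Kullback–Leibler divergence is $O(t^2(1+\|y_j\|^2))$. Each column receives at most $d$ queries, and the chain rule bounds the total divergence by $O(Nt^2)$, uniformly over strategies.

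Take $t=c_1/\sqrt N$ with $c_1$ small, and $U_N=U(t)$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in one of the two models, the error is at least $c_0t/2$ with probability at least $1/4$. ∎

**Remark 1.** Suppose that $k=1$ and $G$ has $d-r$ cliques with the sizes and covering property in **A1**. Then the exceptional set in Theorem 1 can be taken to depend on $S$ alone, as in [1]. For a.e. $S$, the blocks of $\Sigma$ on these cliques have rank $r$, and their null vectors, padded with zeros, form a basis of $S^\perp$ [1, Lemma 1].

Write $\bar\pi(VV^T-\Sigma)=\pi(VV^T-\Sigma)-tI$, and let $\varepsilon$ be its Frobenius norm. On each clique, the blocks of $\Sigma$ and $VV^T$ both have smallest eigenvalue zero. So $|t|\le\varepsilon$ by Weyl's inequality, and the blocks differ by at most $2\varepsilon$. For small $\varepsilon$, their unit null vectors differ by $O(\varepsilon)$ up to sign. The perturbed null vectors annihilate $V$, which has rank $r$, and (4) follows.

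For $d=r+1$, this argument and the first case of Lemma 5 show that a consistent strategy exists exactly when $G$ is complete.

## V. Examples

We now evaluate **C** on three families of restrictions. In the first, a column may contain one row from each of two categories, so **A1** fails for every $r\ge2$.

**Proposition 1.** *Let $r\ge2$.*

(a) *If $G$ is complete bipartite, then **C** holds if and only if both parts have at least $r$ rows and $d\ge\binom{r+1}2+k+1$.*

(b) *If $G$ is $(r(r-1)+k)$-connected, then **C** holds.*

(c) *Fix $r$ and $k$, let $d\to\infty$, and let each pair be an edge independently with probability $\alpha$. With probability tending to one, **C** holds if $d\alpha-\log d-(r-1)\log\log d\to+\infty$, and fails if this quantity tends to $-\infty$. In contrast, **A1** fails with probability tending to one if $\alpha=o(d^{-2/(r+1)})$.*

*Proof.* Rescale the rows of $U$ so that its first column is $\mathbf 1$. The rigidity criterion then shows that **C**(i) is global rigidity of $G$ in $\mathbb R^{r-1}$. We use three known sufficient conditions for this property:

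- $G$ is complete bipartite, with parts of size at least $r$ and $d\ge\binom{r+1}2+1$ [20].
- $G$ is $r(r-1)$-connected [21].
- With probability tending to one, $G$ is random and above the threshold in (c), which is the threshold for minimum degree $r$ [22].

(a) By Lemma 1(a), we may assume that both parts $A$ and $B$ have at least $r$ rows. A stress with diagonal blocks $D_A,D_B$ and off-diagonal block $W$ must satisfy $WU_B=-D_AU_A$ and $U_A^TW=-U_B^TD_B$. Since $U_A$ and $U_B$ have full column rank, these equations can be solved for $W$ exactly when
$$U_A^TD_AU_A=U_B^TD_BU_B.$$
Up to signs, the stress diagonals are thus the linear relations among the matrices $u_iu_i^T$. These are in general position in a space of dimension $\binom{r+1}2$. Hence
$$\dim\mathcal D_J=\min\Big\{|R_J|,\ \max\big\{0,\ d-\tbinom{r+1}2\big\}\Big\}.$$
As $|R_J|\ge|J|+1$, (ii) is equivalent to the stated bound on $d$, and that bound implies (i).

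(b) For each nonempty $J$, fix a set $B\subset R_J$ of $|J|+1$ rows. For each $i\in B$, deleting $B\setminus\{i\}$ leaves a graph that is globally rigid in $\mathbb R^{r-1}$. By Lemma 6 and genericity, that graph has a stress with nonzero diagonal entry at $i$. Extended by zeros, these stresses have independent diagonals on $B$. This gives (ii), and (i) holds for $G$ itself.

(c) Above the threshold, the argument in (b) applies, because it uses a bounded number of random graphs, each on at least $d-k$ vertices. Below the threshold, some vertex has degree less than $r$. Finally, **A1** places the first row in a clique of size $r+1$. The expected number of such cliques is at most $d^r\alpha^{r(r+1)/2}$, which tends to zero if $\alpha=o(d^{-2/(r+1)})$. ∎

In case (a), each additional unknown noise level costs exactly one row, however many edges the graph has. For example, with $r=4$ and $k=1$, the graph $K_{5,6}$ satisfies (i) but admits no consistent strategy, while $K_{4,8}$ admits one.

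## VI. Conclusions

We have replaced the sufficient condition of [1] by a necessary and sufficient one, and extended it to several unknown noise levels. Consistency depends only on the graph of allowed pairs, through the rank and the diagonals of its stresses. Whenever it is possible, two entries per column attain the rate $N^{-1/2}$. We leave open the computational cost of the fit on general graphs, and the noise models with single-row groups or with $d<r+2k$.
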